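# Finite Critics Compute the Wasserstein Distance Between ReLU Generators to Any Relative Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein GAN replaces the class of all 1-Lipschitz functions by a critic network of finite size. Universal approximation controls this replacement only up to an additive error, so it gives no information once the generator is closer to its target than that error. This leaves open whether a fixed critic architecture can measure the Wasserstein distance accurately all the way to convergence.

We show that it can, for piecewise linear generators with uniform noise. For each fixed latent dimension, a critic of size polynomial in $1/\epsilon$ and in the number of linear pieces recovers the Wasserstein distance between any two generated distributions within a factor $1-\epsilon$. The size does not depend on the weights or on the ambient dimension, and the generator need not be injective. We deduce an exact moment matching theorem and a factor $3+\epsilon$ oracle inequality for arbitrary bounded targets. We also obtain a fully polynomial approximation scheme, with no additive error, for the earth mover's distance between sets of simplices of bounded dimension.

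## 1 Introduction

A generative adversarial network (GAN) fits a generator to a target distribution by minimizing the score of a critic that tries to tell the two apart. In the Wasserstein GAN [2], the ideal critic ranges over all 1-Lipschitz functions, and its best score is the Wasserstein distance $W$. The critic actually used is a network of fixed size, whose best score $\tau$ may be smaller.

Liu, Bousquet and Chaudhuri [11] raised two questions about such objectives. What is lost by restricting the critic? And what does convergence of the objective say about convergence of the distributions? Their answers are qualitative: under suitable conditions a restricted critic matches generalized moments, and an objective minimized only at the target forces weak convergence. Later work compares $\tau$ with $W$. Universal approximation gives $\tau\ge W-\epsilon$ [1, 6, 21]. Bai, Ma and Risteski [5] obtain $\tau\gtrsim W^2$ for well-conditioned invertible generators. Both guarantees allow the ratio $\tau/W$ to vanish as training converges.

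In this work, we prove that the ratio can be kept arbitrarily close to one. For every ReLU generator architecture with uniform noise and every $\epsilon>0$, we give a finite critic architecture such that
$$(1-\epsilon)\,W(\mu,\nu)\le \tau(\mu\|\nu)\le W(\mu,\nu)$$
for *all* pairs of generated distributions. The weights are unrestricted. The generator may fold or collapse the latent space, and the two distributions may be arbitrarily close.

We first address the restriction of the critic in Section 4. We state the inequality above and deduce that every Lipschitz moment is exactly a moment of a finite critic, at the price of a factor $1+\epsilon$ in the Lipschitz constant. We next address convergence in Section 5, where the target is any bounded distribution and is seen only through samples. In Section 6 we show that a nearly optimal critic can be found in polynomial time.

The degrees of our polynomial bounds grow exponentially with the latent dimension, and we show that some growth is necessary. For Gaussian noise an exponentially small additive error remains. We make no claim about gradient-based training.

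## 2 Notations

We write $|x|$ for the Euclidean norm, $x_{<i}$ for $(x_1,\dots,x_{i-1})$, and $G_\#\mu$ for the image of a measure $\mu$ under a map $G$. The uniform distribution on the standard $k$-simplex is $\lambda_k$. A map is *multi-affine* if it is affine in each variable separately. For $b\in(0,\infty]$ we put $\operatorname{clip}_b(y)=\max(-b,\min(y,b))$.

For a signed measure $\rho$ on $\mathbb R^d$ with total mass zero and finite first moment, let
$$W^{(b)}(\rho)=\sup\Big\{\int g\,d\rho:\ g\text{ is 1-Lipschitz},\ |g|\le b\Big\}.$$
We omit $b$ when it is infinite, so $W(\mu,\nu)=W(\mu-\nu)$ is the Wasserstein-1 distance. Finite $b$ gives the bounded Lipschitz distance, which is the value of the hinge-loss GAN with a Lipschitz critic.

## 3 General Framework

We use a critic whose Lipschitz constraint is enforced by normalizing individual units.

**Definition 1 (Min–max critic).** Let $\mathcal V_m$ be the class of functions
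$$v(x)=\min_{\alpha\le m}\ \max_{\beta\le m}\ (a_{\alpha\beta}\cdot x+c_{\alpha\beta}),\qquad |a_{\alpha\beta}|\le1,\quad c_{\alpha\beta}\in\mathbb R .$$
Put $\tau_m^{(b)}(\rho)=\sup_{v\in\mathcal V_m}\int \operatorname{clip}_b(v)\,d\rho$ and $\tau_m(\mu\|\nu)=\tau^{(\infty)}_m(\mu-\nu)$.

Every such $v$ is 1-Lipschitz and is a ReLU network with $O(m^2)$ units and depth $O(\log m)$. Over a compact set, $\tau_m$ is an adversarial divergence in the sense of [11].

**Definition 2 (Simplicial measure).** A signed measure on $\mathbb R^d$ is *$(k,N,D)$-simplicial* if it has the form $\sum_{i=1}^N (G_i)_\#(q_i\lambda_k)$, where the $G_i$ are arbitrary affine maps and the $q_i$ are polynomials of degree at most $D$. We write $\mathcal G_{k,N}$ for the probability measures obtained when the $q_i$ are nonnegative constants summing to one.

The class $\mathcal G_{k,N}$ contains the following examples.

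(a) *ReLU generators.* Feed uniform noise on a $k$-dimensional cube to a ReLU or leaky ReLU network with $L$ hidden layers of width $q$. The cube splits into $k!$ simplices. Each layer cuts a simplex by at most $q$ hyperplanes, and barycentric subdivision then gives at most $(2q+2k+2)^k$ simplices. So $N=k!\,(2q+2k+2)^{kL}$ works for all weights.

(b) *Training sets.* An empirical measure on $N$ points corresponds to constant maps $G_i$.

(c) *Meshes.* Any mixture of uniform distributions on $N$ simplices of dimension at most $k$ is included.

## 4 Approximation

To see the difficulty, take $\mu=\delta_x$ and $\nu=\frac12(\delta_{x-r}+\delta_{x+r})$ on the line. Their distance is $r$, and a min–max critic detects it only by placing a kink within distance $r$ of $x$. Now replace the atoms by $k$-dimensional sheets that run close together or cross at tiny angles. Approximating an arbitrary Lipschitz function on the sheets to accuracy $\epsilon r$ takes a number of linear pieces that diverges as $r\to0$. Can a bounded number nevertheless capture almost all of the distance? Our main result says that it can.

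**Theorem 3.** *For every $k\ge1$ there is a constant $c_k$ with the following property. Let $N,D\ge1$, $\epsilon\in(0,1)$ and $m\ge(2ND/\epsilon)^{c_k}$. Then for every $d$, every $b\in(0,\infty]$, and every $(k,N,D)$-simplicial measure $\rho$ on $\mathbb R^d$ of total mass zero,*
$$(1-\epsilon)\,W^{(b)}(\rho)\le\tau_m^{(b)}(\rho)\le W^{(b)}(\rho).$$
*In particular, if $m\ge(4N/\epsilon)^{c_k}$, then*
$$(1-\epsilon)\,W(\mu,\nu)\le\tau_m(\mu\|\nu)\le W(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal G_{k,N}.\tag{1}$$

The proof cuts a region containing the sheets into polynomially many cells, which may be arbitrarily thin. It averages a given critic along flows that preserve every cell and change all distances by a factor close to one. The averaged critic is smooth at each cell's own scale in each direction, so it can be interpolated linearly on a grid of bounded size away from the cell boundaries. A projection that preserves moments shows that each step changes the score by a small multiple of the distance itself.

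In [11], the critic class determines which moments are matched. The next theorem says that, on piecewise linear distributions, a finite class already expresses every Lipschitz moment.

**Theorem 4 (Exact moment matching).** *Let $\nu_1,\dots,\nu_N$ be affine images of $\lambda_k$, let $g$ be 1-Lipschitz, and let $\epsilon\in(0,1)$. There is $v\in\mathcal V_m$, with $m\le(2N/\epsilon)^{c'_k}$ and $c'_k$ depending only on $k$, such that*
$$\mathbb E_\nu[g]=\mathbb E_\nu[(1+\epsilon)v]\qquad\text{for every mixture }\nu\text{ of }\nu_1,\dots,\nu_N.$$

### 4.1 Example: Gaussian Noise

Because Theorem 3 is polynomial in the degree $D$, it also applies to Gaussian noise, with a critic whose size is polylogarithmic in the additive error.

**Corollary 5.** *Let $G,G'$ be networks as in example (a), with the same bound $N$. Let $Z$ be standard Gaussian in $\mathbb R^k$, and let $\mu,\nu$ be the laws of $G(Z),G'(Z)$. There is $c''_k$, depending only on $k$, such that for $\epsilon,\zeta\in(0,1)$ and $m\ge(2N\log(e/\zeta)/\epsilon)^{c''_k}$,*
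$$\tau_m(\mu\|\nu)\ge(1-\epsilon)W(\mu,\nu)-\zeta\,\big(\mathbb E|G(Z)-G'(Z)|^2\big)^{1/2}.$$

### 4.2 Example: Small Critics and Curved Generators

The size in Theorem 3 must be at least polynomial, with a degree that grows with $k$. The assumption of piecewise linearity cannot be dropped.

**Proposition 6.** *(a) If (1) holds for all $d$, with $N\ge k!$, then $m^4\ge(1-\epsilon)N$ and $m^2\ge c\,\epsilon^{-(k-1)/2}$, where $c>0$ depends only on $k$.*

*(b) Let $\nu_r$ be the law of $(Z_1,Z_1^2+rZ_2)$ for $Z$ uniform on $[-1,1]^2$. For every fixed $m$, we have $\tau_m(\nu_0\|\nu_r)/W(\nu_0,\nu_r)\to0$ as $r\downarrow0$.*

## 5 Convergence

Suppose first that the target lies in $\mathcal G_{k,N}$. By (1), the objective and the Wasserstein distance agree within a factor $1-\epsilon$ along every sequence of generators in that class. They converge together, at the same rate and with nearly the same constant.

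What if the target is not piecewise linear and only samples are available? The critic then still selects a generator that is nearly three-competitive with the best one.

**Corollary 7.** *Let $\mu$ be any distribution on the unit ball of $\mathbb R^d$, and let $\mu_M$ be the empirical measure of $M$ independent samples. Let $\mathcal G\subseteq\mathcal G_{k,N}$ be nonempty, $0<\epsilon\le\frac12$ and $m\ge(4N/\epsilon)^{c_k}$. If an estimator $\hat\nu\in\mathcal G$ minimizes $\tau_m(\mu_M\|\cdot)$ over $\mathcal G$ up to an error $\zeta$, then*
$$\mathbb E\,W(\mu,\hat\nu)\le(3+4\epsilon)\inf_{\nu\in\mathcal G}W(\mu,\nu)+\frac{34\,m^2}{\sqrt M}+2\zeta .$$

The leading factor does not depend on the generator architecture, and the sampling term does not depend on $d$.

## 6 Computation

Maximizing over $\mathcal V_m$ is not a concave problem. However, the critics constructed for Theorem 3 are determined by linear inequalities on a mesh that can be built in advance. This gives an algorithm.

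**Theorem 8.** *Fix $k$. There is a randomized algorithm that takes $\epsilon\in(0,1)$ and $\mu,\nu\in\mathcal G_{k,N}$, described by rational maps and weights, and runs in time polynomial in $1/\epsilon$ and the input length. It outputs a min–max critic $v$ and its exact score $\mathbb E_\mu[v]-\mathbb E_\nu[v]$. The score is always at most $W(\mu,\nu)$, and with probability at least $\frac12$ it is at least $(1-\epsilon)W(\mu,\nu)$.*

The ambient dimension is part of the input. Repeating the algorithm and keeping the best score makes the failure probability exponentially small.

## 7 Related Work

Arora et al. [3] showed that a small critic can be fooled by a distribution of small support, and Zhang et al. [24] studied the resulting tradeoff between discrimination and generalization. The closest work to ours is that of Bai, Ma and Risteski [5]. They proposed comparing the objective with $W$ only on the generator class, a property they call restricted approximability. For neural generators they assume invertibility or injectivity, and in the injective case they use a smoothed objective. Inequality (1) is restricted approximability with exponent one and distortion near one, without those assumptions. Stéphanovitch, Aamari and Levrard [20] obtain other comparisons from interpolation inequalities for smooth distributions on manifolds.

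Our results do not subsume those of [5], whose bounds are polynomial in the latent dimension. For general ReLU generators, Chen et al. [7] give cryptographic evidence that polynomial-size critics fail when that dimension grows. For unrestricted distributions, one-dimensional critics admit only Hölder comparisons with $W$ [15, 25]. The works [13, 19] show that gradient-penalized training does not compute $W$, whereas we study critics with a hard Lipschitz constraint.

In computational geometry, van Kreveld et al. [9] approximate the earth mover's distance between points and simplices within a factor $1+\epsilon$. Between two sets of simplices their guarantee has an additional additive term. Theorem 8 removes that term for the value of the distance, although it returns a critic where they return a transport plan.

Finally, the proof borrows several ideas. The chart is a cylindrical decomposition [8] in regular directions, as in Valette's Lipschitz triangulations [22]. Lipschitz flows tangent to all strata go back to Mostowski [14]. Smoothing followed by interpolation is used for the metric approximation property of Lipschitz-free spaces [17], where the domain is fixed and no bound uniform over degenerate configurations is needed. The polynomial projection and graded grid are standard in finite elements [18]. The triangulation is Kuhn's [10], and the min–max formula follows Ovchinnikov [16]. Corollary 7 uses the minimum distance argument of Yatracos [23].

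## A Proof of Theorem 3

Only the lower bound needs proof. Put $n=2k+1$. The letter $K$ denotes a number of the form $(2ND)^c$, where $c$ depends only on $k$ and may increase from one occurrence to the next. It never depends on $\rho$, $d$, $b$, or the small parameters introduced below.

We may assume that $\rho$ is a sum of polynomial densities on nondegenerate simplices $\Delta_1,\dots,\Delta_N\subset\mathbb R^d$ of dimension at most $k$. Indeed, each $G_i$ is a composition of at most $k$ projections with one-dimensional kernel and an injective affine map. Under such a projection, the fibres of a simplex are intervals. The image splits into $O_k(1)$ simplices over which both endpoints are affine, and integration over the fibres raises the degree by at most one. So this reduction multiplies $N$ by $O_k(1)$ and adds at most $k$ to $D$.

Let $S=\bigcup_a\Delta_a$. Neither $W^{(b)}(\rho)$ nor $\tau^{(b)}_m(\rho)$ depends on which Euclidean space containing $S$ is used, because test functions restrict to a subspace and extend from it by orthogonal projection. We may therefore assume $n\le d\le K$. In particular, estimates with a factor $K$ pass from scalar to $\mathbb R^d$-valued functions coordinate by coordinate.

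### A.1 A chart adapted to the simplices

All differences of points of $S$ lie in a union of $N^2$ subspaces of dimension $n$. Let $\Theta$ be a standard Gaussian $n\times d$ matrix. Its restriction to one of these subspaces is a square Gaussian matrix, whose least singular value is below $r$ with probability $O_k(r)$. By a union bound, with probability close to one we have $\|\Theta\|\le K$ and $|\Theta(x-y)|\ge|x-y|/K$ for all $x,y\in S$.

Let $\pi$ be the orthogonal projection onto the row space of $\Theta$, identified with $\mathbb R^n$. Then $S$ is the graph of a $K$-Lipschitz map $f:\pi S\to\mathbb R^{d-n}$ that is affine on each $\pi\Delta_a$. Extend $f$ to a $K$-Lipschitz map on $\mathbb R^n$. Fix $R>\max_{x\in \pi S}|x|$.

Choose a set $\mathcal H_n$ of at most $(n+1)N$ hyperplanes in $\mathbb R^n$ such that each $\pi\Delta_a$ is an intersection of closed halfspaces bounded by them. For $i=n,n-1,\dots,1$, do the following.

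1. Rotate the first $i$ coordinates so that each hyperplane of $\mathcal H_i$ is a graph $x_i=\ell(x_{<i})$ with $\ell$ affine and $K$-Lipschitz. A random rotation works, by a union bound.
2. Let $\mathcal L_i$ consist of these functions $\ell$ and the two constants $\pm R$.
3. Let $\mathcal H_{i-1}$ consist of the hyperplanes $\{\ell=\ell'\}\subset\mathbb R^{i-1}$, for $\ell,\ell'\in\mathcal L_i$ with $\ell-\ell'$ nonconstant.

Later rotations preserve the graph property of earlier lists. There are only $n$ rounds, so every list has at most $K$ elements.

Let $\xi_{i,0}\le\dots\le\xi_{i,N_i}$ be the functions of $\mathcal L_i$ sorted pointwise. They are $K$-Lipschitz. On $B=\prod_{i=1}^n[0,N_i]$, define a continuous map $X:B\to\mathbb R^n$ recursively by
$$X_i(t)=(1-s)\,\xi_{i,j}(X_{<i}(t))+s\,\xi_{i,j+1}(X_{<i}(t)),\qquad t_i=j+s,\quad s\in[0,1].\tag{2}$$
Thus $X_i$ depends only on $t_1,\dots,t_i$ and is nondecreasing in $t_i$. For $t_i\in(j,j+1)$, define the *width*
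$$w_i=\partial_iX_i=(\xi_{i,j+1}-\xi_{i,j})(X_{<i})\ge0.$$
A *face* of $B$ is a product of integer points and open intervals $(j,j+1)$. Coordinates of the second kind are called *free*.

For a product $Q\subseteq B$ of closed intervals and a function $u$ on $Q$, let $\|u\|_Q$ be the least constant such that
$$|u(t)-u(t')|\le\|u\|_Q\,|X_i(t)-X_i(t')|$$
for every $i$ and all $t,t'\in Q$ differing only in coordinate $i$. Write $\|u\|=\|u\|_B$. For continuous piecewise smooth functions, the condition reads $|\partial_iu|\le\|u\|w_i$.

**Lemma 9.**

*(a) On each closed unit cube of the integer grid, the functions $\xi_{i,j}$ in (2) can be replaced by fixed members of $\mathcal L_i$. In particular, $X$ and the widths are multi-affine there.*

*(b) We have $\|X\|\le K$, and for $t,t'\in Q$,*
$$|u(t)-u(t')|\le K\|u\|_Q\,|X(t)-X(t')|.\tag{3}$$

*(c) Up to a null set, each $\pi\Delta_a$ is a disjoint union of injective images $X(\sigma)$ of faces $\sigma$. On each such face, the volume measure of $\pi\Delta_a$ pulls back to a constant multiple of $\prod_{i\text{ free}}w_i\,dt$.*

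*Proof.* (a) We show by induction on $i$ that the functions $\ell(X_{<i})$, $\ell\in\mathcal L_i$, have a fixed weak ordering on the cube. For $i=1$ they are constants. If the claim holds for $i$, then by (2) each $X_i-\ell(X_{<i})$ is nonnegative throughout the cube or nonpositive throughout it. Every nonconstant difference of two members of $\mathcal L_{i+1}$ is a multiple of some $x_i-\ell(x_{<i})$. The claim for $i+1$ follows.

(b) Suppose only $t_i$ changes. Then $X_{<i}$ is unchanged, and each $X_l$ with $l>i$ is a fixed $K$-Lipschitz function of $X_{<l}$. This gives $\|X\|\le K$.

For (3), put $t^{(i)}=(t'_1,\dots,t'_i,t_{i+1},\dots,t_n)\in Q$ and $e_i=|X(t^{(i)})-X(t')|$. Since $X_i(t^{(i)})=X_i(t')$, the step from $t^{(i-1)}$ to $t^{(i)}$ changes $X_i$ by at most $e_{i-1}$. It therefore changes $u$ by at most $\|u\|_Qe_{i-1}$, and $e_i\le(1+\|X\|)e_{i-1}$. Summing over $i$ proves (3).

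(c) A nonnegative multi-affine function on a closed unit cube is, on each face, either positive or identically zero. This is because its values on a face are combinations, with positive weights, of its values at the vertices of that face.

Call $t$ *canonical* if each $t_i$ is the least value giving $X_i(t)$ when $t_{<i}$ is fixed. Every point of $[-R,R]^n$ has exactly one canonical preimage. A point is canonical exactly when, for each $i$, either $t_i=0$ or $(\xi_{i,j}-\xi_{i,j-1})(X_{<i})>0$ for $j=\lceil t_i\rceil$. By the previous paragraph, the canonical points form a union of faces. For the same reason, each $X_n-\ell(X_{<n})$ has constant sign in $\{-,0,+\}$ on every face. Hence $\pi\Delta_a$ is a disjoint union of images of canonical faces.

Let $F$ be the set of free coordinates of such a face. The coordinates $X_l$ with $l\notin F$ are affine functions of $X_F$. The map $t_F\mapsto X_F$ is injective and triangular, with Jacobian $\prod_{i\in F}w_i>0$. Faces with $|F|<\dim\Delta_a$ contribute a null set, and the others give the stated formula. ∎

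### A.2 Operations that nearly preserve the score

We will repeatedly use the following inequality, valid for affine $\ell\ge0$ on $[0,1]$:
$$s(1-s)\big(\ell(0)+\ell(1)\big)\le\ell(s).\tag{4}$$

Let $U$ be a bounded linear operator on $C[0,1]$ that either preserves both endpoint values or makes both zero. Let $\kappa(U)$ be the least constant such that

- $\operatorname{Lip}(U\psi)\le\kappa(U)\operatorname{Lip}(\psi)$, and
- $|\psi|\le\ell$ with $\ell$ affine implies $|U\psi|\le\kappa(U)\,\ell$.

Let $U_l$ apply $U$ in the variable $t_l$ on each unit interval, and put $\bar U=U_1\cdots U_n$. Operators acting in different variables commute. Put $\|u\|_*=\max(\|u\|,\sup|u|/b)$. Then
$$\|U_lu\|\le\kappa(U)\|u\|,\qquad\|U_lu\|_*\le\kappa(U)\|u\|_*.\tag{5}$$
For increments in direction $l$, this follows from the first condition, since $w_l$ is constant in $t_l$ on a unit interval. An increment in direction $i\ne l$, with $t_i>t_i'$, is bounded in absolute value by $\|u\|(X_i(t)-X_i(t'))$. This bound is affine in $t_l$ on a unit interval, so the second condition applies. The second condition with constant $\ell$ controls the supremum.

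Let $I$ be linear interpolation between the endpoints, so $\kappa(I)\le1$. Define
$$Y=\big(X,\ \bar I(f\circ X)\big):B\to\mathbb R^d.$$
This map is multi-affine on unit cubes, and it satisfies
$$\|Y\|\le K,\qquad |X(t)-X(t')|\le|Y(t)-Y(t')|.\tag{6}$$

Call the faces in Lemma 9(c) *active*. On the closure of an active face, $f\circ X$ is already multi-affine. There $Y=(X,f\circ X)$ takes values in $S$ and is an affine function of $X$. By Lemma 9(c),
$$\rho=Y_\#\tilde\rho,$$
where $\tilde\rho$ is a sum of densities on active faces, each a polynomial of degree at most $D+k$ in every variable.

We need two further operators, with parameters $0<\eta\le1$ and $0<\delta<\frac12$. The logistic flow is
$$\varphi_r(s)=\frac{e^rs}{1-s+e^rs}.$$
It fixes $0$ and $1$, translates the logit $\log(s/(1-s))$ by $r$, and satisfies $e^{-|r|}\le\varphi_r'\le e^{|r|}$ and $|\varphi_r(s)-s|\le|r|$. Put
$$A\psi=\frac1{2\eta}\int_{-\eta}^{\eta}\psi\circ\varphi_r\,dr .$$
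Let $C\psi$ agree with $\psi$ on $\{0,1\}\cup[\delta,1-\delta]$ and interpolate linearly on the two remaining intervals. Then $\bar Cu$ depends only on the restriction of $u$ to
$$\Gamma=\{t\in B:\text{ each }t_i\text{ is an integer or has distance at least }\delta\text{ from the integers}\}.$$

**Lemma 10.** *If $\|u\|_*\le1$, then*
$$\Big|\int u\,d\tilde\rho\Big|\le KW^{(b)}(\rho),\quad \Big|\int(\bar Au-u)\,d\tilde\rho\Big|\le K\eta\,W^{(b)}(\rho),\quad \Big|\int(\bar Cu-u)\,d\tilde\rho\Big|\le K\delta\,W^{(b)}(\rho).$$

*Proof.* By (3) and (6), $u=g\circ Y$ for a $K$-Lipschitz function $g$ on $Y(B)$ with $|g|\le b$. Extending $g$ to $\mathbb R^d$ with the same bounds proves the first inequality.

The functions $\bar Au-u$ and $\bar Cu-u$ need not have small norm, so we first project them. Let $p_j$ be the orthonormal Legendre polynomials on $[0,1]$, and define
$$\Pi\psi(s)=I\psi(s)+\sum_{j=1}^{D+k+1}c_j(\psi)\int_0^sp_j,\qquad c_j(\psi)=p_j(1)\psi(1)-p_j(0)\psi(0)-\int_0^1p_j'\psi .$$
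The operator $\Pi$ preserves endpoint values. For smooth $\psi$, the derivative $(\Pi\psi)'$ is the orthogonal projection of $\psi'$ onto polynomials of degree at most $D+k+1$. Integration by parts shows that $\Pi\psi-\psi$ is orthogonal to polynomials of degree at most $D+k$, and by density this holds for continuous $\psi$. Applying this in each free variable of each active face gives
$$\int\bar\Pi F\,d\tilde\rho=\int F\,d\tilde\rho\qquad\text{for all }F\in C(B).\tag{7}$$

The bound $|p_j|\le\sqrt{2j+1}$ and Markov's polynomial inequality show that $p_j,p'_j,p''_j$ are bounded by $K$ for the indices used. Also $|\int_0^sp_j|\le Ks(1-s)$ for $j\ge1$.

Consider an operator $\psi\mapsto\sum_je_j(\psi)\int_0^sp_j$, where the linear functionals $e_j$ vanish on constants and satisfy $|e_j(\psi)|\le\gamma\sup|\psi|$. It has $\kappa\le K\gamma$. The first condition follows by subtracting $\psi(0)$, and the second follows from (4). We apply this observation three times.

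- Taking $e_j=c_j$ gives $\kappa(\Pi)\le K$.
- For $\Pi A-\Pi$, we have $e_j(\psi)=-\int p_j'(A\psi-\psi)$. By a change of variables, this is the average over $r$ of $\int\big(p'_j-(p'_j\circ\varphi_{-r})\varphi'_{-r}\big)\psi$. Thus $\kappa(\Pi A-\Pi)\le K\eta$.
- For $\Pi C-\Pi$, we have $e_j(\psi)=-\int p'_j(C\psi-\psi)$, with an integrand supported on a set of length $2\delta$. Thus $\kappa(\Pi C-\Pi)\le K\delta$.

Replacing one of the $n$ factors at a time and using (5), we get
$$\|\bar\Pi(\bar Au-u)\|_*\le K\eta,\qquad\|\bar\Pi(\bar Cu-u)\|_*\le K\delta.$$
Now apply (7) and the first inequality. ∎

### A.3 Smoothing

Fix a smooth 1-Lipschitz function $g$ with $|g|\le b$, and put
$$u=g\circ Y,\qquad\tilde u=\bar Au,\qquad h=\eta^2.$$
Then $\|u\|_*\le K$ and $|\tilde u|\le b$. For $r\in\mathbb R^n$, let $T_r:B\to B$ apply $\varphi_{r_l}$ in coordinate $l$ on each unit interval. These maps form a group and preserve every face. We have $\tilde u=\mathbb E[u\circ T_r]$ for $r$ uniform on $[-\eta,\eta]^n$.

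**Lemma 11.**

*(a) For all $t,t'\in B$, we have $|\tilde u(t)-\tilde u(t')|\le(1+K\eta)|Y(t)-Y(t')|$. In particular, $\|\tilde u\|\le K$.*

*(b) Let $t'=T_at$ with $|a|_\infty\le h$. Then $|\tilde u(t')-\tilde u(t)|\le n\eta b$, and for each free coordinate $i$ of $t$,*
$$w_i(t')\le e^nw_i(t),\qquad|\partial_iF(t')-\partial_iF(t)|\le K\eta\,w_i(t)\quad\text{for }F\in\{X,Y,\tilde u\}.$$

*Proof.* Let $s_l$ be the position of $t_l$ in its unit interval. The flow in coordinate $l$ is generated by $V_l=s_l(1-s_l)\partial_l$.

Let $F$ be $X$ or $Y$. Both $w_i$ and $\partial_iF$ are affine in $s_l$, and $|\partial_iF|\le Kw_i$. So (4) gives $|V_lw_i|\le w_i$ and $|V_l\partial_iF|\le Kw_i$. Integrating along the flow, for $|r|_\infty\le2$ we obtain
$$w_i(T_rt)\le e^{n|r|_\infty}w_i(t),\qquad|(\partial_iF)(T_rt)-\partial_iF(t)|\le K|r|_\infty w_i(t).\tag{8}$$

Since $\partial_i(Y\circ T_r)=\varphi'_{r_i}(s_i)\,(\partial_iY)\circ T_r$, it follows that $\|Y\circ T_r-Y\|\le K\eta$ when $|r|_\infty\le\eta$. By (3) and (6),
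$$|Y(T_rt)-Y(T_rt')|\le(1+K\eta)|Y(t)-Y(t')|.$$
Applying $g$ and averaging proves (a).

The claims in (b) about $w_i$, $X$ and $Y$ follow from (8). For $\tilde u$, note that the densities of $r$ and $r+a$ differ by at most $nh/\eta=n\eta$ in $L^1$. This gives the bound on $\tilde u(t')-\tilde u(t)$.

Next, $V_i$ commutes with the flow, so $V_i\tilde u=\mathbb E[(V_iu)\circ T_r]$. By (8), $|(V_iu)(T_rt)|\le Ks_i(1-s_i)w_i(t)$ for $|r|_\infty\le2$. Hence
$$|V_i\tilde u(t')-V_i\tilde u(t)|\le K\eta\,s_i(1-s_i)\,w_i(t).$$
The values of $s_i(1-s_i)$ at $t$ and $t'$ agree within a factor $e^h$. Dividing by them completes the proof. ∎

### A.4 Linear interpolation

In each interval $(j,j+1)$, place *nodes* at $j+\varphi_{qh}(\frac12)$ for $q\in\mathbb Z$. An *elementary interval* is a closed interval between consecutive nodes, or a single integer. A *box* is a product of elementary intervals. The boxes cover $B$, each lies in one face, and Lemma 11(b) applies to any two points of a box.

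For continuous $F$ we have $\|F\|=\sup_Q\|F\|_Q$, with the supremum over boxes. To see this, sum increments along a coordinate segment, using monotonicity of $X_i$ and continuity at the integers.

For $\theta\in(0,1)$, round each coordinate of $t$ to an endpoint of its elementary interval: upward if its relative position exceeds $\theta$, and downward otherwise. Call the result $[t]_\theta$, and put
$$PF(t)=\int_0^1F([t]_\theta)\,d\theta .$$
If $F$ is continuous, so is $PF$, by dominated convergence. Ordering the relative positions divides a box into at most $n!$ *Kuhn simplices*. On each of them, $PF$ is the affine interpolant of $F$, and $\partial_iPF$ is the difference quotient of $F$ along an edge of the box in direction $i$. Lemma 11(b) therefore gives
$$\|PF\|_Q\le e^n\|F\|_Q,\qquad\|PX-X\|\le K\eta,\tag{9}$$
where $Q$ is a box or $B$.

The map $PX$ differs from $X$, which would change the measure being integrated. The next lemma corrects this by a reparametrization.

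**Lemma 12.** *If $\eta\le1/K$, there is a linear operator $J$ on functions with $\|F\|<\infty$ such that:*

*(a) $JF(Q)=PF(Q)$ for every box $Q$ and every scalar or vector-valued $F$;*

*(b) $JY=Y$ on all active faces;*

*(c) $\|JY-Y\|\le K\eta$ and $\|J\tilde u-\tilde u\|_*\le K\eta$.*

*Proof.* We first show that $PX(Q)=X(Q)$ for every box. By Lemma 9(a),
$$X(Q)=\{x:\ \ell_i^-(x_{<i})\le x_i\le\ell_i^+(x_{<i})\text{ for all }i\},$$
where the affine functions $\ell_i^\pm$ are given by (2) at the two endpoints of the $i$-th interval of $Q$. This set is convex, so it contains $PX(Q)$.

Conversely, let $x\in X(Q)$. The coordinate $PX_i(s)$ depends only on $s_1,\dots,s_i$. Suppose $s_{<i}$ has been chosen so that $PX_{<i}(s)=x_{<i}$. At the two endpoints of the $i$-th interval, $PX_i(s)$ equals $\ell_i^\pm(x_{<i})$. The intermediate value theorem gives $s_i$ with $PX_i(s)=x_i$. By induction, $x\in PX(Q)$.

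Applying (3) to $PX-X$ and using (9), we get $|X(s)-X(s')|\le2|PX(s)-PX(s')|$ when $\eta\le1/K$. A second application of (3) gives
$$|PF(s)-PF(s')|\le K\|F\|_Q\,|PX(s)-PX(s')|\qquad(s,s'\in Q),\tag{10}$$
where $Q$ is a box or $B$. Define
$$JF(t)=PF(s)\quad\text{for any }s\text{ with }PX(s)=X(t).$$
By (10) the choice of $s$ does not matter, and $s$ can be taken in any box containing $t$. This proves (a). It also shows that $JX=X$, that $JF$ is continuous, and that $\|JF\|_Q\le K\|F\|_Q$. On an active face, $Y$ is an affine function of $X$, which proves (b).

For (c), let $F$ be $\tilde u$ or a coordinate of $Y$. Fix a box $Q$ and a point $t^0\in Q$. For each free $i$ with $w_i(t^0)>0$, the vector $\partial_iX(t^0)/w_i(t^0)$ has norm at most $K$, has $i$-th entry one, and has zeros before that entry. Using standard basis vectors for the remaining indices, we obtain a triangular matrix with unit diagonal, whose inverse has norm at most $K$.

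There is therefore a linear form $\ell$ of norm at most $K$ such that $H=F-\ell\circ X$ satisfies $\partial_iH(t^0)=0$ for these indices. The same equality is automatic for free $i$ with $w_i(t^0)=0$. Lemma 11(b) now gives $\|H\|_Q\le K\eta$. Since $JX=X$,
$$\|JF-F\|_Q=\|JH-H\|_Q\le K\eta .$$
Take the supremum over boxes. Finally, $J\tilde u(t)$ is an average of values of $\tilde u$ in a box containing $t$, so $\sup|J\tilde u-\tilde u|\le n\eta b$. ∎

### A.5 Construction of the critic

**Lemma 13.** *Let $\Sigma_1,\dots,\Sigma_m\subset\mathbb R^d\times\mathbb R$ be nonempty compact convex sets. If their union is the graph of a 1-Lipschitz function on a subset of $\mathbb R^d$, there are 1-Lipschitz affine functions $\ell_{\alpha\beta}$ with*
$$\ell_{\alpha\beta}(x)\le y\ \text{ on }\Sigma_\alpha,\qquad\ell_{\alpha\beta}(x)\ge y\ \text{ on }\Sigma_\beta.\tag{11}$$
*Whenever (11) holds, $v=\min_\alpha\max_\beta\ell_{\alpha\beta}$ satisfies $v(x)=y$ for every $(x,y)$ in the union.*

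*Proof.* The function $z\mapsto\min_{(x,y)\in\Sigma_\alpha}(y+|z-x|)$ is convex and 1-Lipschitz. It dominates the concave function $z\mapsto\max_{(x,y)\in\Sigma_\beta}(y-|z-x|)$. By separation, an affine function lies between them. It is 1-Lipschitz and satisfies (11).

If $(x,y)\in\Sigma_\gamma$, then $\max_\beta\ell_{\gamma\beta}(x)\le y$, while $\ell_{\alpha\gamma}(x)\ge y$ for every $\alpha$. So $v(x)=y$. ∎

We can now finish the main proof. Take $q_0=\lceil h^{-2}\rceil$ and $\delta=\varphi_{-q_0h}(\frac12)$, so that $\delta\le e^{-1/h}\le\eta$. Then $\Gamma$ is a union of boxes containing $m\le Kh^{-2n}$ Kuhn simplices in total.

By Lemmas 11(a) and 12(c), together with (3) and (6),
$$|J\tilde u(t)-J\tilde u(t')|\le(1+K\eta)|Y(t)-Y(t')|,\qquad |JY(t)-JY(t')|\ge(1-K\eta)|Y(t)-Y(t')|.$$
For $\eta\le1/K$, the set
$$(JY,J\tilde u)(\Gamma)=(PY,P\tilde u)(\Gamma)$$
is thus the graph of a $\Lambda$-Lipschitz function, with $\Lambda=1+K\eta$. It is a union of $m$ compact convex sets, one for each Kuhn simplex. Lemma 13 gives $v\in\mathcal V_m$ with $\Lambda\,v\circ JY=J\tilde u$ on $\Gamma$.

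Since $|J\tilde u|\le b$, the function
$$E=\Lambda\operatorname{clip}_b(v)\circ JY-J\tilde u$$
vanishes on $\Gamma$. Hence $\bar CE=0$. Also $\|E\|_*\le K$. By Lemma 12(b),
$$\int\big(\Lambda\operatorname{clip}_b(v)-g\big)\,d\rho=\int(E-\bar CE)\,d\tilde\rho+\int(J\tilde u-\tilde u)\,d\tilde\rho+\int(\bar Au-u)\,d\tilde\rho .$$
By Lemmas 10 and 12(c), each term on the right is at most $K\eta\,W^{(b)}(\rho)$ in absolute value.

By mollification, smooth functions $g$ suffice in the definition of $W^{(b)}$. Taking the supremum over them gives
$$\tau_m^{(b)}(\rho)\ge\frac{1-K\eta}{1+K\eta}\,W^{(b)}(\rho).$$
Fix $K$ large enough for all the estimates above and take $\eta=\epsilon/(2K)$. The factor is then at least $1-\epsilon$, and $m\le K\eta^{-4n}\le(2ND/\epsilon)^{c_k}$ for a suitable $c_k$. The classes $\mathcal V_m$ increase with $m$, which concludes the proof. ∎

## B Proof of Theorem 4

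Let $E_0=\{\sum_i\theta_i\nu_i:\sum_i\theta_i=0\}$, normed by $W$. Its dimension is less than $N$. Apply Theorem 3 with accuracy $\epsilon/3$, and let $m_0$ be the resulting size.

Let $\mathcal C\subset E_0^*$ be the convex hull of the functionals defined by $\mathcal V_{m_0}$. Its support function is at least $(1-\epsilon/3)W$, so its closure contains the dual ball of radius $1-\epsilon/3$. In finite dimension, a convex set has the same interior as its closure. Since $1/(1+\epsilon)<1-\epsilon/3$, the functional defined by $g/(1+\epsilon)$ belongs to $\mathcal C$.

By Carathéodory's theorem, this functional is represented by a convex combination $\bar v$ of at most $N$ critics. After adding a constant to $\bar v$, we have $\mathbb E_{\nu_i}[(1+\epsilon)\bar v]=\mathbb E_{\nu_i}[g]$ for every $i$.

The function $\bar v$ is 1-Lipschitz. Its pullback to each latent simplex is affine on the cells cut out by at most $Nm_0^4$ hyperplanes. Its graph over the supports of the $\nu_i$ is therefore a union of at most $N(Nm_0^4+1)^k$ compact convex sets. Lemma 13 gives a single critic of that size agreeing with $\bar v$ on these supports. ∎

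## C Proof of Corollary 5

Let $\gamma$ be the standard Gaussian measure. On $[-R,R]^k$ we have $t=|z|^2/2\le t_0=kR^2/2$. The Taylor polynomial of $e^{-t}$ with $j=\lceil e^2t_0\rceil$ terms has relative error at most
$$e^{t_0}t_0^j/j!\le e^{t_0-j}\le e^{-t_0}.$$
The complement of the cube has Gaussian mass at most $2ke^{-R^2/2}$. Taking $R^2=O_k(\log(e/\zeta))$ gives a polynomial density on the cube, of degree $O_k(\log(e/\zeta))$, whose measure $\gamma'$ satisfies $\|1-d\gamma'/d\gamma\|_{L^2(\gamma)}\le\zeta/2$.

The measure $\rho=G_\#\gamma'-G'_\#\gamma'$ has mass zero and is simplicial with $2N$ terms. For every 1-Lipschitz $g$, the Cauchy–Schwarz inequality gives
$$\Big|\int g\,d(\mu-\nu-\rho)\Big|\le\int|G-G'|\,d|\gamma-\gamma'|\le\frac\zeta2\,\|G-G'\|_{L^2(\gamma)}.$$
Apply Theorem 3 to $\rho$, and use this bound once for $W$ and once for $\tau_m$. ∎

## D Proof of Proposition 6

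A critic in $\mathcal V_m$ is affine on the cells of an arrangement of at most $m^4$ hyperplanes.

(a) Divide $[0,1]$ into $N$ equal intervals. Let $\mu$ be uniform on $[0,1]$ and $\nu$ uniform on the midpoints, so $W(\mu,\nu)=1/(4N)$. An interval contributes zero to the score if the critic is affine on it, and at most $1/(4N^2)$ otherwise. Thus $\tau_m\le(m^4/N)W$, which gives the first bound.

For the second, we may assume $\epsilon<1/8$. Let $\mu$ be uniform on $[-1,1]^k$ and $\nu=\delta_0$, so $W(\mu,\nu)=\mathbb E_\mu|x|$. Every critic satisfies $v(x)-v(0)\le\max_{\alpha,\beta}a_{\alpha\beta}\cdot x\le|x|$. Choose one with score at least $(1-2\epsilon)W$. By Markov's inequality, the $m^2$ cones $\{a_{\alpha\beta}\cdot x\ge(1-4\epsilon)|x|\}$ cover at least half of the probability measure proportional to $|x|\,d\mu$. Each cone has measure $O_k(\epsilon^{(k-1)/2})$, and the bound follows.

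(b) The function $|x_2-x_1^2|$ is $\sqrt5$-Lipschitz on the strip $|x_1|\le1$, so $W(\nu_0,\nu_r)\ge r/(2\sqrt5)$.

Condition on $Z_1$. The contribution to a critic's score is at most $r/2$, and it vanishes unless the vertical segment traced by $Z_2$ meets one of the critic's lines. A vertical line is met with probability zero. A line $x_2=px_1+q$ is met only if $|Z_1^2-pZ_1-q|\le r$, which has probability at most $\sqrt{2r}$. Hence $\tau_m(\nu_0\|\nu_r)\le m^4r^{3/2}$. ∎

## E Proof of Corollary 7

Put $e_M=\tau_m(\mu\|\mu_M)+\tau_m(\mu_M\|\mu)$. The objective satisfies the triangle inequality. So for $\nu\in\mathcal G$, inequality (1) gives
$$(1-\epsilon)W(\nu,\hat\nu)\le\tau_m(\nu\|\mu_M)+\tau_m(\mu_M\|\hat\nu)\le\tau_m(\nu\|\mu_M)+\tau_m(\mu_M\|\nu)+\zeta\le2W(\mu,\nu)+e_M+\zeta .$$
Therefore $W(\mu,\hat\nu)\le(3+4\epsilon)W(\mu,\nu)+2e_M+2\zeta$.

It remains to bound $\mathbb Ee_M$. Normalize each critic by $v(0)=0$. On the unit ball we then have $v=\operatorname{clip}_1(v)$, and this function is unchanged if all biases are truncated to $[-2,2]$.

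Maurer's inequality [12] states that, for a 1-Lipschitz function $\Psi$ on Euclidean space, a class of vector-valued functions $F$, and independent random signs,
$$\mathbb E\sup_F\sum_i\sigma_i\Psi(F(x_i))\le\sqrt2\,\mathbb E\sup_F\sum_{i,j}\sigma_{ij}F_j(x_i).$$
Apply it with $\Psi=\operatorname{clip}_1\circ\min\max$ and the $m^2$ affine units. Each unit contributes at most $3\sqrt M$ to the expectation on the right. By symmetrization, each term of $e_M$ has expectation at most $6\sqrt2\,m^2/\sqrt M$. Hence $2\,\mathbb Ee_M\le34m^2/\sqrt M$. ∎

## F Proof of Theorem 8

Use Appendix A with $\rho=\mu-\nu$ and $b=\infty$. Increase $N$ to at least $d$, so that the ambient dimension need not be reduced.

*The mesh.* The random changes of coordinates in Section A.1 all succeed with probability at least $\frac12$ once $K$ is large enough. The inequalities they must satisfy survive perturbations of size $1/K$, at the cost of a factor two. We may thus take them to be rational orthogonal matrices, by factoring into reflections and rounding the reflection vectors.

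Extend each coordinate of $f$ by the formula $\min_{y\in\pi S}(f_j(y)+K\|x-y\|_1)$, which is evaluated by linear programming. Choose $\eta$ of order $\epsilon/K$ so that $e^h=1+1/q$ for an integer $q$. Let $\mathcal Z$ be the set of corners of boxes in $\Gamma$. Then $|\mathcal Z|\le Kh^{-2n}$, and the points $Y(z)$, $z\in\mathcal Z$, are rational and computable in polynomial time.

*A polytope of critics.* Let $\chi$ be the piecewise linear interpolant of $x^2$ on a rational grid in $[-1,1]$ of mesh at most $\epsilon/d$. The polytope
$$\mathcal B=\Big\{a\in[-1,1]^d:\sum_j\chi(a_j)\le1\Big\}$$
lies between the balls of radii $1-\epsilon$ and $1$. It has a linear description of polynomial size using $d$ extra variables.

Fix $z_0\in\mathcal Z$, and let $\alpha,\beta$ range over the vertex sets of the Kuhn simplices in $\Gamma$. Let $\mathcal Y$ be the set of $y\in\mathbb R^{\mathcal Z}$ with $y_{z_0}=0$ for which there are affine functions $\ell_{\alpha\beta}$, with gradients in $\mathcal B$, such that
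$$\ell_{\alpha\beta}(Y(z))\le y_z\quad(z\in\alpha),\qquad\ell_{\alpha\beta}(Y(z))\ge y_z\quad(z\in\beta).$$
Write $v_y=\min_\alpha\max_\beta\ell_{\alpha\beta}$ for any such choice. By Lemma 13, $v_y\circ PY=Py$ on $\Gamma$. In particular, $\mathcal Y$ is a bounded polytope, and linear functions can be maximized over it in polynomial time.

*The score is nearly linear.* By Lemma 12(a), the restriction of $v_y\circ JY$ to $\Gamma$ depends linearly on $y$. So does $\Phi(y)=\int\bar C(v_y\circ JY)\,d\tilde\rho$. Lemmas 10 and 12 give
$$\Big|\int v_y\,d\rho-\Phi(y)\Big|\le K\delta\,W(\rho).\tag{12}$$
We do not need to compute $\Phi$. The score of any rational critic can be computed exactly in polynomial time: cut each $k$-dimensional latent simplex by the critic's hyperplanes, triangulate, and integrate affine functions.

*Optimization.* Given a linear optimization oracle for a compact set, the algorithm of Awerbuch and Kleinberg [4] uses polynomially many calls to find elements $y^1,\dots,y^p$ of the set that form a basis of its span, such that every element is $\sum_j\theta_jy^j$ with $|\theta_j|\le2$. Apply it to $\mathcal Y$, and define
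$$\hat\Phi\Big(\sum_j\theta_jy^j\Big)=\sum_j\theta_j\int v_{y^j}\,d\rho .$$
By (12), for every $y\in\mathcal Y$,
$$\Big|\hat\Phi(y)-\int v_y\,d\rho\Big|\le(2p+1)K\delta\,W(\rho)\le Kh^{-2n}e^{-1/h}\,W(\rho)\le Kh\,W(\rho)\le\epsilon W(\rho).$$
Maximize $\hat\Phi$ over $\mathcal Y$, and output the resulting critic and its score.

After multiplication by $1-\epsilon$ and addition of a constant, each critic constructed in Section A.5 is of the form $v_y$. The supremum of their scores is at least $(1-\epsilon)^2W(\rho)$. The output therefore has score at least $((1-\epsilon)^2-2\epsilon)W(\rho)\ge(1-4\epsilon)W(\rho)$. Running the algorithm with $\epsilon/4$ completes the proof. ∎
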